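# HOW MANY DIFFERENT FITS CAN THE TRUNCATION PARAMETERS OF AN ADDITIVE SERIES MODEL PRODUCE?

Claude

*Autonomous unpublished manuscript*

*Abstract:* An additive series estimator with $p$ components has one least squares fit for each vector of truncation parameters. We ask how many of these fits can be told apart when the components are correlated. If the Gram matrix has condition number at most $\kappa$, the number at relative resolution $\delta$ is at most $(25/\delta)^{12p\sqrt\kappa}$, however long the series are. For $p\ge2$ the exponent has the right order. For two components at angle $\alpha$ that share a fixed number of terms, the worst-case number has exact order $\delta^{-\pi/\alpha}$. For Gaussian errors independent of the regressors, and under mild size restrictions, we deduce a bound on the excess loss of generalized cross-validation over arbitrary candidate sets. No selection rule improves its order in the worst case, once $p\ge2$ and both $\kappa$ and the oracle risk per component exceed a constant. For sub-Gaussian martingale errors and a concentrated Gram matrix, we also bound the largest $t$-statistic over all truncations.

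*Key words and phrases:* Additive model, concurvity, generalized cross-validation, metric entropy, orthogonal series, post-selection inference, truncation parameter.

## 1. Introduction

Series methods turn an additive model into a linear one and leave the user with several integers to choose. Gao, Tong and Wolff (2001), hereafter GTW, studied the model

$$Y_t=\sum_{i=1}^p g_i(X_{ti})+e_t,\qquad t=1,\dots,T. \tag{1.1}$$

They kept $h_i$ terms of a series for $g_i$ and chose $h=(h_1,\dots,h_p)$ by generalized cross-validation (GCV). Their Assumption 2.3(ii) makes terms from different components orthogonal, which is restrictive when the regressors are lags of one series. Without it there is concurvity (Buja, Hastie and Tibshirani (1989)), and a term added to one component changes the coefficients of all the others.

When $p=1$, the fit of a vector $y$ moves in mutually orthogonal steps as $h$ grows. Hence at most $1+\delta^{-2}$ fits can be $\delta\|y\|$ apart, whatever the length of the series. Ordering of this kind underlies the oracle inequality of Kneip (1994). *What replaces this count when several correlated components are truncated separately?* We have not found the question in the literature.

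Existing results for non-nested candidates pay for their number. Li (1987) imposed a summability condition over the candidate set. Kneip (1994) and Bellec and Yang (2020) treated unions of ordered families, at a cost that grows with the number of families. Cauchois, Ali and Duchi (2021) bounded the excess risk of $C_p$ through the logarithm of the number of candidates. For inference after selection, see Berk, Brown, Buja, Zhang and Zhao (2013). Bachoc, Blanchard and Neuvial (2018) obtained bounds for well-conditioned designs, and these also grow with the number of columns. Kang (2021) constructed critical values for a search along one sequence of series lengths.

We show that the count is bounded by a power of $1/\delta$ that does not involve the lengths of the series. For $p\ge2$ the worst-case exponent is of order $p\sqrt\kappa$, where $\kappa$ is the condition number of the Gram matrix. For two components with largest canonical correlation $\cos\alpha$ and a fixed total $h_1+h_2$, it is exactly $\pi/\alpha$. These statements are deterministic, so they hold for every realization of (1.1). Under the error assumptions given below, they allow $p\sqrt\kappa$ to replace the logarithm of the number of candidates, both in selection and in inference.

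Section 2 states the results. Section 3 gives two extremal designs and an autoregressive application. The remaining proofs are in the Appendix.

## 2. Number of Fits and Simultaneous Selection

Let $f_{i1},\dots,f_{in_i}$ be the terms available for $g_i$, and put $d=\sum_i n_i$. Let $F=(F_1,\dots,F_p)$ be the $T\times d$ matrix with entries $f_{ij}(X_{ti})$. A vector $h$ in $\mathcal H=\prod_i\{0,\dots,n_i\}$ *retains* the columns $(i,j)$ with $j\le h_i$. A subscript $h$ on a matrix, or on a given vector of length $d$, denotes restriction to the retained indices. Let $P(h)$ be the orthogonal projection onto the retained columns, and put $M(h)=\sum_i h_i$.

Transposition is denoted by $\tau$. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

**Assumption 2.1.** $F$ has full column rank, and the ratio of the extreme eigenvalues of $F^\tau F$ is at most $\kappa$.

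**Assumption 2.2.** The regressors are fixed, or are conditioned upon. The errors are i.i.d. $N(0,\sigma^2)$ and independent of them. The candidate set $H\subset\mathcal H$ satisfies $M(h)\le\sqrt T$ for $h\in H$, and $T\ge4$.

**Assumption 2.3.** For some filtration $\{\Omega_t\}$, $X_t$ is $\Omega_{t-1}$-measurable, $e_t$ is $\Omega_t$-measurable, and $E[\exp(ue_t)\mid\Omega_{t-1}]\le\exp(\sigma^2u^2/2)$ for all real $u$.

**Remark 2.1.** (i) Gram–Schmidt orthonormalization within each block leaves every $P(h)$ unchanged, so $\kappa$ may be computed after it. For $p=2$ the condition number is then $\cot^2(\alpha/2)$. Here $\alpha\in(0,\pi/2]$ is the smallest angle between the column spaces of $F_1$ and $F_2$.

(ii) If each regressor takes $T$ distinct values, every matrix $F$ and every mean vector arise from continuous functions $f_{ij}$ and $g_i$. We therefore specify examples by their matrices.

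**Definition 2.1.** For $y\ne0$ and $H\subset\mathcal H$, $N(\delta,H)$ is the largest number of fits $P(h)y$, $h\in H$, whose mutual distances are at least $\delta\|y\|$. Throughout, $0<\delta\le1$.

**Theorem 2.1.** (i) *Let Assumption 2.1 hold and let $y\in\mathbb R^T$. Any ball of radius $R>0$ contains at most $(25/\delta)^{12p\sqrt\kappa}$ fits $P(h)y$ with mutual distances at least $\delta R$. In particular, $N(\delta,\mathcal H)\le(25/\delta)^{12p\sqrt\kappa}$.*

(ii) *Let $p\ge2$ and $\kappa\ge1$. For every $\delta$ there are $F$ satisfying Assumption 2.1 and $y$ such that $N(\delta,\mathcal H)\ge c_{p,\kappa}\,\delta^{-p\sqrt\kappa/2}$.*

Call $H$ an *antichain* if no two of its elements are comparable coordinatewise. The set $\{h:h_1+h_2=M\}$ is an example.

**Theorem 2.2.** *Let $p=2$ and $0<\alpha\le\pi/2$.*

(i) *Suppose $F$ has full column rank and the angle between its blocks is at least $\alpha$. Then, for every $y\ne0$ and every antichain $H$,*

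$$N(\delta,H)\le(9/\delta)^{\pi/\alpha},\qquad N(\delta,\mathcal H)\le2\delta^{-2}(9/\delta)^{\pi/\alpha}.$$

(ii) *For every $\delta$ there are such an $F$, a vector $y$ and an integer $M$ for which $N(\delta,\{h:h_1+h_2=M\})\ge c_\alpha\delta^{-\pi/\alpha}$.*

We turn to selection. Let $Y$, $g$ and $e$ be the vectors of responses, means and errors. As in GTW, put

$$\hat D(h)=\frac{\|P(h)Y-g\|^2}{T},\qquad D(h)=E\hat D(h),\qquad GCV(h)=\frac{\|Y-P(h)Y\|^2/T}{\{1-M(h)/T\}^2}.$$

Let $\hat h_G$ and $\hat h_D$ minimize $GCV$ and $\hat D$ over $H$. Define

$$r=\frac T{\sigma^2}\min_{h\in H}D(h),\qquad \gamma=\Big[\frac pr\min\{\sqrt\kappa,\ 1+\log(r/p)\}\Big]^{1/2}.$$

For a selection rule $\hat h$ with values in $H$, put

$$\mathcal R(\hat h)=E\min\Big\{1,\ \frac{\hat D(\hat h)}{\hat D(\hat h_D)}-1\Big\}.$$

**Theorem 2.3.** (i) *If Assumptions 2.1 and 2.2 hold and $p\le r\le T$, then $\mathcal R(\hat h_G)\le C\gamma$.*

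(ii) *There is an absolute constant $C_0$ with the following property. Let $p\ge2$, $\kappa\ge C_0$, $r\ge C_0p$ and $T\ge r^2$. There are $F$ and $H$ satisfying Assumptions 2.1 and 2.2 such that every rule $\hat h$, even one that uses $\sigma$, has $\mathcal R(\hat h)\ge c\gamma$ for some $g$ with this value of $r$.*

Finally, consider a linear functional of the coefficients, given by a nonrandom $a\in\mathbb R^d$. Examples are the value or the derivative of a component at a point. The standardized stochastic error of its estimator is

$$t(h)=\frac{a_h^\tau(F_h^\tau F_h)^{-1}F_h^\tau e}{\sigma\{a_h^\tau(F_h^\tau F_h)^{-1}a_h\}^{1/2}} .$$

Let $\Sigma$ be a nonrandom positive definite matrix with condition number at most $\kappa$. Let $\mathcal E$ be the event

$$\|\Sigma^{-1/2}(F^\tau F/T)\Sigma^{-1/2}-I\|\le1/(2\sqrt d).$$

For a fixed design one takes $\Sigma=F^\tau F/T$, and $\mathcal E$ is certain. Suppose $a_h\ne0$ on $H$, and let $V$ be the ratio of the largest to the smallest value of $a_h^\tau\Sigma_h^{-1}a_h$ on $H$.

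**Theorem 2.4.** (i) *Under Assumption 2.3,*

$$E\Big[1_{\mathcal E}\max_{h\in H}|t(h)|\Big]\le C\{p\sqrt\kappa+\log(1+\log V)\}^{1/2}.$$

(ii) *Let $p\ge2$ and $\kappa\ge C_0$. There are a fixed design satisfying Assumption 2.1, a rectangle $H$ and a vector $a$ with $V\le2$ such that $E\max_H|t(h)|\ge c(p\sqrt\kappa)^{1/2}$ for i.i.d. $N(0,\sigma^2)$ errors.*

**Remark 2.2.** The exponent $\pi/\alpha$ equals 2 for orthogonal components. It is about 7 at canonical correlation 0.9 and about 22 at 0.99. For the whole grid, Theorem 2.2 places the worst-case exponent between $\pi/\alpha$ and $2+\pi/\alpha$. We have not determined it exactly.

**Remark 2.3.** The logarithmic branch of the upper bound in Theorem 2.3 comes from the usual counting argument. What is new is the branch $\sqrt\kappa$, which does not depend on the number of candidates, and the matching lower bound. If $p$ and $\kappa$ are fixed and $r\asymp T^{1/5}$, the relative excess loss is $O_p(T^{-1/10})$. GTW state the rate $T^{-1/10+\epsilon}$ under orthogonality. They allow lagged responses as regressors, which Theorem 2.3 does not.

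Their Remark 3.1 asks whether a better rule than GCV exists. Theorem 2.3(ii) gives a negative answer, up to constants, in the worst case over designs and candidate sets. Its candidate set fixes the total number of terms for each pair of components. We claim no such lower bound for rectangles, or for estimators that average several fits.

**Remark 2.4.** Theorem 2.4 covers autoregressions. It concerns only the stochastic error, so the truncation bias must be handled separately. Iterated logarithms for a single smoothing parameter are familiar; see Armstrong and Kolesár (2018).

**Remark 2.5.** Several devices are borrowed from other fields.

- The problem resembles quantum search of an ordered list, where the Hilbert matrix and the constant $\pi$ also appear. See Høyer, Neerbek and Shi (2002) and Carolan and Childs (2026). Example 3.2 follows the conversion of decision trees into span programs, as in Beigi and Taghavi (2020).
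- Lemma A.2 uses the change of variables of Eyre and Milton (1999) and an argument of the hole-filling type (Widman (1971)). The exponent $\kappa^{-1/2}$ has a counterpart for elliptic equations in Piccinini and Spagnolo (1972).
- Lemma A.3 uses a saddle principle like that of Cherkaev and Gibiansky (1994). Analytic deformation as a route to sharp exponents is in the spirit of Astala (1994).

## 3. Applications and Examples

**Example 3.1.** This design proves Theorem 2.2(ii). Let $\rho=\cos\alpha$ and $n_1=n_2=n=3N$. Take orthonormal blocks with $F_1^\tau F_2=\rho B$, where

$$B_{jl}=-\frac1{\pi(n-j-l+1/2)} .$$

The numbers $1/\{\pi(m+1/2)\}$, $m\in\mathbb Z$, are the Fourier coefficients of the unimodular function $ie^{-iu/2}$ on $(0,2\pi)$. Hence $\|B\|\le1$, the design exists, and its angle is at least $\alpha$. Put $y=F(F^\tau F)^{-1}\mathbf 1$, so that $\|y\|^2\le6N/(1-\rho)$.

Let $h=(x,n-x)$ with $N\le x\le2N$. Index the retained columns backwards, by $s=h_1-j$ and $t=h_2-l$. The normal equations become $(I-A)\theta=\mathbf 1$. The matrix $A$ has zero diagonal blocks, and its other entries are $\rho/\{\pi(s+t+1/2)\}$. Since $\|A\|\le\rho<1$, all entries of $(I-A)^{-1}$ are nonnegative.

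Suppose $\alpha<\pi/2$ and put $\lambda=1/2+\alpha/\pi$, so that $\sin\pi\lambda=\rho$. Let $v_t=\Gamma(t+\lambda)/\{\Gamma(\lambda)t!\}$ be the Taylor coefficients of $(1-u)^{-\lambda}$. They satisfy the classical identity (cf. Rosenblum (1958))

$$\sum_{t\ge0}\frac{v_t}{s+t+\lambda}=\int_0^1u^{s+\lambda-1}(1-u)^{-\lambda}\,du=\frac\pi\rho\,v_s .$$

Since $1/2<\lambda<1$ and $v_t\le C_\alpha t^{\lambda-1}$ for $t\ge1$,

$$\frac\rho\pi\sum_{t<N}\frac{v_t}{s+t+1/2}\ge v_s-C_\alpha N^{\lambda-1}.$$

Let $v$ have entries $v_s$ for $s<N$ in both blocks, and zeros elsewhere. Then $(I-A)v\le C_\alpha N^{\lambda-1}\mathbf 1$ entrywise, and so $\theta\ge c_\alpha N^{1-\lambda}v$. As $v_0=1$, the coefficient of column $(1,x)$ is at least $c_\alpha N^{1/2-\alpha/\pi}$. This also holds for $\alpha=\pi/2$, when $\theta=\mathbf 1$.

That coefficient is zero in the fit for any $x'<x$, and $F^\tau F\ge(1-\rho)I$. The $N+1$ fits are therefore at mutual distances at least $c_\alpha N^{-\alpha/\pi}\|y\|$. Take $N=\lfloor(c_\alpha/\delta)^{\pi/\alpha}\rfloor$; if this is zero, a single fit suffices. Theorem 2.2(ii) follows.

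**Example 3.2.** In this design, least squares performs a binary search. Take a complete binary tree of even depth $L$, and put $n=2^L-1$. Number its leaves $0,\dots,n$ from left to right. Give the number $j$ to the internal node at which the paths to leaves $j-1$ and $j$ separate.

Choose orthonormal vectors $\mathbf u_v$, one for each node, and $\mathbf u'_v$, one for each node other than the root. To the edge from a parent $v^-$ to a child $v$ assign the column

$$\mathbf u_v-\omega_v\mathbf u_{v^-}+(10L)^{-1}\mathbf u'_v ,$$

where $\omega_v=L^{-1/2}$ if $v^-$ is the root and $\omega_v=1$ otherwise. The right edge below node $j$ is column $(1,j)$, and the left edge is column $(2,n+1-j)$.

Without the terms $\mathbf u'_v$, the matrix has absolute row sums at most 3 and absolute column sums at most 2. So the eigenvalues of $F^\tau F$ lie in $[(10L)^{-2},\,6+(10L)^{-2}]$, and the condition number is at most $(25L)^2$.

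The vector $h=(x,n-x)$ retains exactly one edge below each internal node. The retained edges starting from the root form the path to leaf $x$. Let $y=\mathbf u_{\rm root}$ and $q_x=y-P(x,n-x)y$. Retained columns off the path are orthogonal to $y$ and to the columns on the path. Hence $b=\|q_x\|^2$ does not depend on $x$.

Let $z_x=L^{-1/2}\sum\mathbf u_v$, summed over the nodes of the path other than the root. Put $q_x^0=(y+z_x)/2$. This vector is orthogonal to all retained columns, so $q_x^\tau q_x^0=y^\tau q_x^0=1/2=\|q_x^0\|^2$. Therefore $\|q_x-q_x^0\|^2=b-1/2$.

Now give the $\ell$th edge of the path the coefficient $-(L-\ell+1)/(2\sqrt L)$. The residual is $q_x^0$ plus an orthogonal vector of squared norm at most $1/400$. Thus $1/2\le b\le1/2+1/400$ and $\|q_x-q_x^0\|\le1/20$.

Let $\mathcal A$ contain one leaf below each node of depth $L/2$. Distinct $x,x'\in\mathcal A$ have $\|z_x-z_{x'}\|\ge1$. Also, every $q_x$ lies on the sphere with centre $y/2$ and radius $1/2$. Hence

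$$|\mathcal A|=2^{L/2},\qquad 2/5\le\|q_x-q_{x'}\|\le1\quad\text{for distinct }x,x'\in\mathcal A. \tag{3.1}$$

**Example 3.3.** Consider the stationary autoregression (1.1) with $X_{ti}=Y_{t-i}$, fixed $p$, bounded $g_i$ and i.i.d. normal errors. Given the past, the density of $Y_t$ lies between two fixed positive functions $\underline q$ and $\bar q$ with $\int\bar q^2/\underline q<\infty$. The lower bound gives geometric mixing, by Doeblin's condition, and a positive joint density for the lags. The integral bounds the mean square contingency of each pair of lags, so the conditional expectation operators between lags are compact.

Positivity of the density excludes an exact relation $\sum_i\phi_i(X_{ti})=0$ among centred functions, unless all of them vanish. As in Breiman and Friedman (1985), the Fredholm alternative then gives $\lambda>0$ such that, for centred $\phi_i$,

$$\lambda\sum_iE\phi_i(X_{ti})^2\le E\Big\{\sum_i\phi_i(X_{ti})\Big\}^2\le p\sum_iE\phi_i(X_{ti})^2 .$$

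Let each series be uniformly bounded, and centred and orthonormal under the marginal law. Then $\Sigma=E[F^\tau F/T]$ has condition number at most $p/\lambda$, for all $n_i$. Each entry of $F^\tau F/T$ has variance $O(1/T)$, so $P(\mathcal E^c)=O(d^3/T)$. This tends to zero throughout the range of truncations used by GTW.

For estimation of $g_1(x)$, with $f_{11}(x)\ne0$ and $h_1\ge1$, we have $V=O(d)$. If $d^3/T\to0$, Theorem 2.4 gives $\max_H|t(h)|=O_p(\sqrt{\log\log T})$. A union bound gives only $O_p(\sqrt{\log T})$.

## Appendix

### A.1. Technical lemmas

**Lemma A.1.** *Suppose $P(|v^\tau\xi|>u\|v\|)\le2\exp(-u^2/3)$ for all $v$ and all $u>0$. Let $\mathcal V$ be a finite subset of the unit ball. Suppose its $\delta$-separated subsets have at most $(25/\delta)^q$ points for all $\delta\le1$, where $q\ge1$. Then*

$$P\Big\{\max_{v\in\mathcal V}|v^\tau\xi|>C(\sqrt q+u)\Big\}\le2\exp(-u^2),\qquad u>0.$$

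**Proof.** Apply the tail form of Dudley's inequality (Vershynin (2018), Theorem 8.1.6) to $\mathcal V\cup\{0\}$. The entropy integral is at most $C\sqrt q$. ∎

**Lemma A.2.** *Let Assumption 2.1 hold, and put $K=\sqrt\kappa$ and $n=\lceil3K\rceil$. Let $h$ be any random element of $\mathcal H$, and put $\mu_h=P(h)y$. On an extended probability space there are successively finer countable partitions $\mathcal G_1,\mathcal G_2,\dots$ with the following properties.*

(a) *$\mathcal G_1$ has entropy at most $3p$ bits, and each cell of $\mathcal G_\ell$ contains at most $4^p$ cells of $\mathcal G_{\ell+1}$.*

(b) *Let $E_\ell$ denote expectation given $\mathcal G_\ell$, with $E_0=E$, and put $\nu_\ell=E\|\mu_h-E_\ell\mu_h\|^2$. Then $\nu_{sn}\le\exp(2-s)\,\nu_0$ for all integers $s\ge1$.*

**Proof.** *Step 1: change of variables.* Rescale $F$ so that the eigenvalues of $G=F^\tau F$ lie in $[1/K,K]$. Let $\theta_h\in\mathbb R^d$ be the least squares coefficient vector, padded with zeros, and put $\eta_h=F^\tau(y-F\theta_h)$. Then $\theta_h$ vanishes off the retained indices and $\eta_h$ vanishes on them.

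Put $u_h=\theta_h+\eta_h$ and $w_h=\theta_h-\eta_h$. Then $w_{ij}=\epsilon_{ij}u_{ij}$, where $\epsilon_{ij}=1$ if $j\le h_i$ and $\epsilon_{ij}=-1$ otherwise. For any two truncation vectors, the differences satisfy $\Delta u=(I-G)\Delta\theta$ and $\Delta w=(I+G)\Delta\theta$. Since $(1-x)^2\le Kx$ on $[1/K,K]$,

$$\|\Delta w\|^2-\|\Delta u\|^2=4\|\Delta\mu\|^2,\qquad\|\Delta u\|^2\le K\|\Delta\mu\|^2 .$$

Define $a_\ell$ and $b_\ell$ in the same way as $\nu_\ell$, with $u$ and $w$ in place of $\mu$. Applying the display to two conditionally independent copies of $h$ gives

$$b_\ell-a_\ell=4\nu_\ell,\qquad a_\ell\le K\nu_\ell . \tag{A.1}$$

*Step 2: the partitions.* Let $\xi$ be $h$ plus an independent vector uniform on $(0,1)^p$. Then $\epsilon_{ij}=1$ exactly when $\xi_i>j$, almost surely.

To form $\mathcal G_1$, cut each axis at the marginal quantiles of $\xi_i$ of orders $2^{-s}$ and $1-2^{-s}$, $s\ge1$. Each axis contributes $\sum_{s\ge1}(s+1)2^{-s}=3$ bits. To form $\mathcal G_{\ell+1}$, cut every cell of $\mathcal G_\ell$ along each axis at the conditional quartiles of $\xi_i$. This gives (a).

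Let $J_\ell$ be the set of indices $(i,j)$ such that $j$ is interior to the $i$th side of the cell of $\mathcal G_\ell$ containing $\xi$. Outside $J_\ell$, the sign $\epsilon_{ij}$ is determined by the cell. Put $\pi_{ij}=\min\{P(\epsilon_{ij}=1),P(\epsilon_{ij}=-1)\}$. Each interval of the first cut has probability no larger than the mass on either side of it. Hence

$$P\{(i,j)\in J_1\}\le\pi_{ij},\qquad P\{(i,j)\in J_{\ell+1}\mid\mathcal G_\ell\}\le\tfrac14\,1\{(i,j)\in J_\ell\}\quad(\ell\ge1). \tag{A.2}$$

*Step 3: a decreasing potential.* For $\ell\ge1$ put

$$x_\ell=E\sum_{(i,j)\in J_\ell}(E_\ell u_{ij})^2,\qquad\Phi_\ell=x_\ell+2a_\ell .$$

We have $\|u\|=\|w\|$, and $|E_\ell u_{ij}|=|E_\ell w_{ij}|$ outside $J_\ell$. Therefore

$$4\nu_\ell=b_\ell-a_\ell=E\|E_\ell u\|^2-E\|E_\ell w\|^2\le x_\ell . \tag{A.3}$$

With (A.1), this gives $\Phi_\ell\le(1+K/2)x_\ell\le3Kx_\ell/2$.

Write $E_{\ell+1}u=E_\ell u+(E_{\ell+1}u-E_\ell u)$. The second term has mean square $a_\ell-a_{\ell+1}$. By (A.2), $x_{\ell+1}\le x_\ell/2+2(a_\ell-a_{\ell+1})$. Thus

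$$\Phi_{\ell+1}\le\Phi_\ell-x_\ell/2\le\{1-1/(3K)\}\Phi_\ell . \tag{A.4}$$

*Step 4: the initial value.* Put $\bar u=Eu$. The same splitting gives $\Phi_1\le2\sum\pi_{ij}\bar u_{ij}^2+2a_0$. Since $\epsilon_{ij}\bar u_{ij}=w_{ij}-\epsilon_{ij}(u_{ij}-\bar u_{ij})$,

$$2\pi_{ij}\bar u_{ij}^2\le\operatorname{var}(\epsilon_{ij})\,\bar u_{ij}^2\le2\operatorname{var}(w_{ij})+2\operatorname{var}(u_{ij}).$$

Hence $\Phi_1\le2b_0+4a_0=6a_0+8\nu_0\le14K\nu_0$.

By (A.3) and (A.4), $2\nu_\ell\le\Phi_\ell-\Phi_{\ell+1}$. Sum over $(s-1)n<\ell\le sn$, and use that $\nu_\ell$ is nonincreasing. This gives

$$2n\,\nu_{sn}\le\Phi_{(s-1)n+1}\le14K\exp(1-s)\,\nu_0 .$$

Since $2n\ge6K$ and $14/6<\exp(1)$, (b) follows. ∎

For the next lemma let $p=2$. Let $B$ be a real $n_1\times n_2$ matrix with $\|B\|\le1$, and let $\beta=(\beta_1,\beta_2)\in\mathbb R^d$. Put

$$S=\begin{pmatrix}0&B\\B^\tau&0\end{pmatrix},\qquad\theta_h(z)=(I+zS_h)^{-1}\beta_h,\qquad b_h(z)=\beta^\tau\theta_h(z),$$

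with $\theta_h(z)$ padded by zeros. These functions are analytic on $\mathcal O=\mathbb C\setminus\{z\in\mathbb R:|z|\ge1\}$. A *staircase* is a sequence in $\mathcal H$ in which each step either increases $h_1$ or decreases $h_2$, leaving the other coordinate fixed.

**Lemma A.3.** *If $z$ is purely imaginary, the sum of $|b_h(z)-b_k(z)|$ over the steps $(h,k)$ of a staircase is at most $\|\beta\|^2$.*

**Proof.** For complex vectors $v_1,v_2$ define

$$\Psi(v_1,v_2)=\|v_1\|^2-\|v_2\|^2+2\operatorname{Re}\{zv_1^*Bv_2-v_1^*\beta_1+v_2^*\beta_2\}.$$

Because $\bar z=-z$, the equations defining $\theta_h=(\theta_{h,1},\theta_{h,2})$ say that it is a stationary point of $\Psi$ among vectors supported on the retained indices.

Let $h_1\le k_1$ and $h_2\ge k_2$, and put $\Delta=\theta_k-\theta_h$. Then $\theta_{h,1}$ is supported on indices retained by $k$, and $\theta_{k,2}$ on indices retained by $h$. Expanding about each stationary point gives

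$$\Psi(\theta_{h,1},\theta_{k,2})=\Psi(\theta_k)+\|\Delta_1\|^2=\Psi(\theta_h)-\|\Delta_2\|^2 .$$

Hence $\|\theta_k-\theta_h\|^2=\Psi(\theta_h)-\Psi(\theta_k)$, so squared distances add along a staircase. Extend the staircase to run from $(0,n_2)$ to $(n_1,0)$. The squared steps then sum to $\|(\beta_1,0)-(0,\beta_2)\|^2=\|\beta\|^2$.

It remains to show that $|b_h-b_k|\le\|\Delta\|^2$ for a single step. Put $G=I+zS$ and $A_i=\Delta_i^\tau(G\Delta)_i$. The retained sets are nested and $G^\tau=G$, so the normal equations give

$$\pm(b_k-b_h)=\Delta^\tau G\Delta=A_1+A_2.$$

They also give $A_i=0$ for the coordinate $i$ that does not move. Therefore

$$|b_k-b_h|=|A_1-A_2|=|\Delta_1^\tau\Delta_1-\Delta_2^\tau\Delta_2|\le\|\Delta\|^2. \qquad∎$$

**Lemma A.4.** *Let $F$ have full column rank, let $e\sim N(0,I)$, and put $Q(h)=\|P(h)e\|^2-M(h)$. For $u\ge p$, $E\max_{M(h)\le u}|Q(h)|\le C\sqrt{pu}$.*

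**Proof.** Let $\bar s\ge0$ be the least integer with $p2^{\bar s}\ge u$. Let $h^{(s)}$ be $h$ rounded down coordinatewise to multiples of $2^s$. Then

$$P(h)=\sum_{s<\bar s}\{P(h^{(s)})-P(h^{(s+1)})\}+P(h^{(\bar s)}).$$

For $0\le s\le\bar s$, the term of index $s$ is a projection of rank at most $p2^s$, and is determined by $h^{(s)}$. The number of possible $h^{(s)}$ is at most

$$\binom{p+p2^{\bar s-s}}p\le\exp\{2p(\bar s-s+1)\}.$$

The largest absolute value of $m$ centred chi-squared variables with at most $k$ degrees of freedom has mean at most $C\{\sqrt{k\log2m}+\log2m\}$. The required expectation is therefore at most

$$Cp\sum_{s=0}^{\bar s}\{2^{s/2}(\bar s-s+1)^{1/2}+\bar s-s+1\}\le Cp2^{\bar s/2}\le C\sqrt{pu}.\qquad∎$$

### A.2. Proofs of Theorems 2.1–2.4

#### A.2.1. Proof of Theorem 2.1

(i) Let $h$ be uniform on $N$ vectors whose fits lie in the ball and are $\delta R$-separated. Apply Lemma A.2, noting that $\nu_0\le R^2$. Take $s=\lceil2+\log(8/\delta^2)\rceil$ and $\ell=sn$. Then $\nu_\ell\le\delta^2R^2/8$, so the event $\|\mu_h-E_\ell\mu_h\|<\delta R/2$ has probability at least $1/2$.

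In each cell of $\mathcal G_\ell$, at most one value of $h$ is compatible with this event. Each cell therefore contributes at most $1/N$ to its probability.

By the entropy bound and Markov's inequality, the cells of $\mathcal G_1$ with probability below $2^{-12p}$ have total probability at most $1/4$. The other cells of $\mathcal G_1$ contain at most $2^{12p}4^{p(\ell-1)}$ cells of $\mathcal G_\ell$. Hence $1/4\le2^{12p}4^{p(\ell-1)}/N$, and so $N\le4^{p(\ell+6)}$.

Finally, $n\le4\sqrt\kappa$ and $s\le5.1+2\log(1/\delta)$. These give

$$\log N\le p\sqrt\kappa\,\{37+12\log(1/\delta)\}\le12p\sqrt\kappa\log(25/\delta).$$

(ii) Put $m=\lfloor p/2\rfloor$ and $\alpha=2\arctan\kappa^{-1/2}$. Take $m$ mutually orthogonal copies of Example 3.1 at resolution $\delta\sqrt m$, and let $y$ be the sum of their vectors. If $p$ is odd, add one orthogonal unit column as the last component. The condition number is at most $\cot^2(\alpha/2)=\kappa$.

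For $\delta\sqrt m\le1$ we obtain $N(\delta,\mathcal H)\ge\{c_\alpha(\delta\sqrt m)^{-\pi/\alpha}\}^m$. Since $m\ge p/3$ and $\alpha\le2/\sqrt\kappa$, we have $m\pi/\alpha\ge p\sqrt\kappa/2$. Larger $\delta$ are covered by reducing $c_{p,\kappa}$. ∎

#### A.2.2. Proof of Theorem 2.2

Part (ii) is Example 3.1. For (i), orthonormalize the blocks and take $\|y\|=1$. Write $F_1^\tau F_2=\rho B$ with $\rho=\cos\alpha$ and $\|B\|\le1$. In Lemma A.3 take $\beta=F^\tau y$. Then $\|\beta\|^2\le2$ and $b_h(\rho)=\|P(h)y\|^2\in[0,1]$.

By the spectral theorem, $b_h(z)$ is a nonnegative combination of the numbers $(1+sz)^{-1}$ with $-1\le s\le1$. For $z\in\mathcal O$, the segment from $1-z$ to $1+z$ contains 1 and misses 0. It therefore lies in an open half-plane bounded by a line through 0. The reciprocals lie in the conjugate half-plane, which also contains 1. It follows that $1+b_h(z)\notin(-\infty,0]$.

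Define

$$\psi(w)=\frac1{1+\sqrt{1+w}},\qquad\phi_h(z)=\psi(b_h(z)).$$

Then $\phi_h$ is analytic on $\mathcal O$, and its values lie in the disc with centre $1/2$ and radius $1/2$. Direct differentiation gives $|\psi'|\le1/8$ on the half-plane $\operatorname{Re}w\ge0$, and $\psi'\le-1/17$ on $[0,1]$. For imaginary $z$ we have $\operatorname{Re}b_h(z)\ge0$.

Suppose an antichain contains $N+1\ge2$ vectors with $\delta$-separated fits. Order them by increasing $h_1$, and join each to the next by two steps of a staircase. At least one of the two steps changes the fit by $\delta/2$ or more. Select one such step $(h,k)$ for each consecutive pair. Its models are nested, so

$$|b_h(\rho)-b_k(\rho)|=\|P(h)y-P(k)y\|^2\ge\delta^2/4 .$$

Form the product over the $N$ selected steps,

$$\Phi(\zeta)=\prod_{(h,k)}\{\phi_h(\sin\zeta)-\phi_k(\sin\zeta)\}.$$

The sine maps the strip $|\operatorname{Re}\zeta|<\pi/2$ into $\mathcal O$. So $\Phi$ is analytic there and $|\Phi|\le1$.

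On $\operatorname{Re}\zeta=0$, Lemma A.3 shows that the moduli of the factors sum to at most $1/4$. The inequality of arithmetic and geometric means gives $|\Phi|\le(4N)^{-N}$ on this line. At $\zeta=\pi/2-\alpha$ we have $\sin\zeta=\rho$, and every factor has modulus at least $\delta^2/68$.

Apply Hadamard's three-lines theorem on $0\le\operatorname{Re}\zeta\le x$, and let $x\uparrow\pi/2$. We obtain

$$(\delta^2/68)^N\le|\Phi(\pi/2-\alpha)|\le(4N)^{-2N\alpha/\pi}.$$

Therefore $N+1\le4N\le(9/\delta)^{\pi/\alpha}$.

Now take any subset of $\mathcal H$ with $\delta$-separated fits. Along a chain the fits have orthogonal increments, so every chain in this subset has at most $1+\delta^{-2}\le2\delta^{-2}$ elements. Removing the minimal elements repeatedly divides the subset into at most $2\delta^{-2}$ antichains. This proves the second bound. ∎

#### A.2.3. Proof of Theorem 2.3

Take $\sigma=1$. Put $U(h)=TD(h)=\|g-P(h)g\|^2+M(h)$ and $W(h)=e^\tau(g-P(h)g)$. Then

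$$T\hat D(h)=U(h)+Q(h),\qquad\|Y-P(h)Y\|^2=\|e\|^2+U(h)-2M(h)+2W(h)-Q(h).$$

(i) For $j\ge1$ let $H_j=\{h\in H:U(h)\le2^jr\}$. On $H_j$ the residuals $g-P(h)g$ have norm at most $(2^jr)^{1/2}$. Theorem 2.1(i) and Lemma A.1 give

$$E\max_{H_j}|W|\le C(2^jrp\sqrt\kappa)^{1/2}.$$

Also $M(h)\le2^jr$ on $H_j$, so $\log|H_j|\le p\{1+\log(1+2^jr/p)\}$. The usual bound for a Gaussian maximum gives $E\max_{H_j}|W|\le C\{2^jr\log(2|H_j|)\}^{1/2}$. Taking the smaller bound, and using Lemma A.4 for $Q$, we get

$$E\max_{H_j}(|W|+|Q|)\le C(j2^j)^{1/2}r\gamma .$$

Divide by $2^{j-1}r$ and sum over $j$. This yields

$$E\max_H\,(|W|+|Q|)/U\le C\gamma . \tag{A.5}$$

Put $x=M/T\le1/2$ and $\chi=(1-x)^{-2}-1$. Then $\chi\le6x$ and $0\le\chi-2x\le8x^2$. Moreover,

$$T\,GCV-\|e\|^2-U=(1+\chi)(2W-Q)+(\chi T-2M)+\chi(\|e\|^2-T)+\chi(U-2M).$$

Since $M\le U$ and $M\le\sqrt T$, the absolute value of the right side, divided by $U$, is at most

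$$8(|W|+|Q|)/U+14T^{-1/2}+6\big|\,\|e\|^2/T-1\big| .$$

Define $\Xi=\max_H\{|T\,GCV-\|e\|^2-U|+|Q|\}/U$. Since $T^{-1/2}\le r^{-1/2}\le\gamma$, (A.5) gives $E\Xi\le C\gamma$. When $\Xi\le1/2$,

$$\frac{\hat D(\hat h_G)}{\hat D(\hat h_D)}\le\Big(\frac{1+\Xi}{1-\Xi}\Big)^2\le1+16\,\Xi .$$

Hence $\mathcal R(\hat h_G)\le16E\Xi\le C\gamma$.

(ii) Let $C_1$ be a large absolute constant. Let $L$ be the largest even integer with $25L\le\sqrt\kappa$ and $C_12^L\le r/p$. If $C_0$ is large enough in terms of $C_1$, then $L\ge8$ and $L\ge c\min\{\sqrt\kappa,1+\log(r/p)\}$.

Take $m=\lfloor p/2\rfloor$ mutually orthogonal copies of Example 3.2. For odd $p$, add one orthogonal unit column and set $h_p=0$. Let $H$ be given by $h_{2i-1}+h_{2i}=n$ for $i\le m$. The design needs at most $r$ rows, and $M(h)=mn\le r/C_1\le\sqrt T$ on $H$.

Put $\eta=\sqrt{L/8}$, and define $A>0$ by $m(A^2b+n)=r$. Then $A^2\ge r/(2m)$. Draw $x_1,\dots,x_m$ independently and uniformly from $\mathcal A$. In the $i$th copy let the mean be $(A+\eta)y-\eta q_{x_i}$.

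Consider one copy, with true label $x$ and chosen truncation $(x',n-x')$. Let $P'$ be the corresponding projection and put $\Delta=\|q_x-q_{x'}\|$. We have $2q_x^\tau q_{x'}=2b-\Delta^2$ and $\|P'q_x\|=\|P'(q_x-q_{x'})\|\le\Delta$. The squared bias is therefore

$$(A+\eta)^2b-2\eta(A+\eta)q_x^\tau q_{x'}+\eta^2(b-\|P'q_x\|^2)\ge A^2b+\eta A\Delta^2,$$

with equality when $x'=x$. So the vector $h^*$ given by the true labels minimizes $U$, and $U(h^*)=r$.

Say that the rule *misses* in a copy if $\Delta\ge1/5$ there. By (3.1), if it does not miss, the nearest point of $\{q_x:x\in\mathcal A\}$ identifies the label. The Kullback–Leibler divergence between two labels is at most $\eta^2/2$, and the other copies are independent of this one. By Fano's inequality, the probability of a miss is at least

$$1-\frac{L/16+\log2}{(L/2)\log2}\ge\frac12 .$$

The expected number of misses is thus at least $m/2$. With probability at least $1/3$ there are at least $m/4$ misses, and then

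$$U(\hat h)-r\ge\frac m4\cdot\frac{\eta A}{25}\ge\frac{\sqrt{mLr}}{400}.$$

By Lemma A.4, $\max_H|Q|\le C\sqrt{pr/C_1}$ with probability at least $5/6$. For large $C_1$ this bound is below both $r$ and $\sqrt{mLr}/1600$. So with probability at least $1/6$,

$$\frac{\hat D(\hat h)}{\hat D(\hat h_D)}-1\ge\frac{\hat D(\hat h)}{\hat D(h^*)}-1\ge\frac{\sqrt{mLr}/800}{2r}\ge c\gamma .$$

Since $\gamma\le1$, the average of $\mathcal R(\hat h)$ over the labels is at least $c\gamma$. The same bound therefore holds for some choice of labels. ∎

#### A.2.4. Proof of Theorem 2.4

(i) Put $A=\Sigma^{-1/2}(F^\tau F/T)\Sigma^{-1/2}$ and $\xi=(T\Sigma)^{-1/2}F^\tau e/\sigma$. Successive conditioning under Assumption 2.3 gives $E\exp(v^\tau\xi-v^\tau Av/2)\le1$ for each fixed $v$. On $\mathcal E$ we have $A\le\frac32I$. Hence $\xi1_{\mathcal E}$ satisfies the hypothesis of Lemma A.1, and $E\|\xi1_{\mathcal E}\|\le C\sqrt d$.

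Regard $\Sigma^{1/2}$ as a design matrix. It satisfies Assumption 2.1; write $\Pi(h)$ for its projections. Put $y=\Sigma^{-1/2}a$ and $y(h)=\Pi(h)y$, so that $\|y(h)\|^2=a_h^\tau\Sigma_h^{-1}a_h$. Let $A(h)$ be the compression of $A$ to the range of $\Pi(h)$. Then

$$t(h)=\frac{y(h)^\tau A(h)^{-1}\Pi(h)\xi}{\{y(h)^\tau A(h)^{-1}y(h)\}^{1/2}} .$$

On $\mathcal E$ we have $A(h)^{-1}\ge\frac23I$ and $\|A(h)^{-1}-I\|\le d^{-1/2}$. Therefore

$$|t(h)|\le\sqrt{3/2}\,\Big\{\frac{|y(h)^\tau\xi|}{\|y(h)\|}+\frac{\|\xi\|}{\sqrt d}\Big\}.$$

The last term has bounded expectation on $\mathcal E$.

Divide $H$ into at most $1+\log V$ groups, in each of which $\|y(h)\|$ varies by a factor of at most 2. Within a group, divide the vectors $y(h)$ by their largest norm. By Theorem 2.1(i), Lemma A.1 applies to them with $q=12p\sqrt\kappa$. A union bound over the groups, followed by integration of the tail, proves (i).

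(ii) Let $L$ be the largest even integer with $25L\le\sqrt\kappa$. Take $m=\lfloor p/2\rfloor$ orthogonal copies of Example 3.2, with root vectors $y_1,\dots,y_m$. Add one orthogonal unit column as the last component if $p$ is odd. Place a further orthogonal unit column $\mathbf u_0$ at the head of the first component, and let $H=\{h\in\mathcal H:h_1\ge1\}$.

Put $\bar y=(\mathbf u_0+m^{-1/2}\sum_iy_i)/\sqrt2$ and $a=F^\tau\bar y$. Then

$$t(h)=\frac{e^\tau P(h)\bar y}{\sigma\|P(h)\bar y\|},\qquad\tfrac12\le\|P(h)\bar y\|^2\le1\quad(h\in H).$$

Thus $V\le2$ and $|t(h)|\ge e^\tau P(h)\bar y/\sigma$.

Maximize separately in each copy over the truncations indexed by $\mathcal A$. By Sudakov's inequality (Vershynin (2018), Theorem 7.4.1), a standard Gaussian process indexed by $N$ vectors at mutual distances at least $\delta$ has expected maximum at least $c\delta\sqrt{\log N}$. With (3.1), this gives

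$$E\max_H|t(h)|\ge(2m)^{-1/2}\,m\,c\sqrt L\ge c(p\sqrt\kappa)^{1/2}.\qquad∎$$
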